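\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{corl}{\textbf{Corollary}}
\theoremstyle{remark}
\newtheorem*{rem}{\bf Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ba}{\bm{a}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bxi}{\bm{\xi}}
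\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exploiting Arbitrary Prior Information: The Exact Worst-case Phase Transition of Convex Recovery on Unions of Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a fixed signal from noiseless Gaussian measurements when the prior information is an arbitrary list of candidate subspaces. The decoder may use any convex regularizer that is chosen before the measurement matrix. Let the list consist of $N\ge n^2$ subspaces of dimension $d$ in $\R^n$, with $d/n\to\epsilon<1$ and $n^{-1}\log N\to h$. We prove that the optimal number of measurements for the hardest list is $(\epsilon+(1-\epsilon)t+o(1))n$, where $t\ge\epsilon$ solves $\kl(\epsilon\|t)=2h$ and $\kl$ is the binary relative entropy. Every list admits a seminorm that achieves this number, whatever the angles between its members, and for a random list no convex regularizer does better. We then consider lists of $e^{qh}$ supports on $q$ blocks of fixed length, with a prescribed fraction of active blocks in each part of a partition. Here we find the exact worst-case threshold for $h\le h_1$ and for $h\ge h_\infty$, where $h_1$ and $h_\infty$ are explicit, and we obtain only bounds in between. In the first range, every list can be recovered strictly below the known threshold of optimally weighted $\ell_{1,2}$ minimization. In the second, that threshold cannot be improved, although the list may contain only an exponentially small fraction of the supports. Our seminorms come from a fixed-point argument and are not claimed to be efficiently computable.
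\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ompressed} sensing is concerned with finding a structured vector $\bx\in\R^n$ from $m<n$ observations $\bm A\bx$. In this paper, the entries of $\bm A\in\R^{m\times n}$ are independent and standard normal. The structure is usually imposed by a convex function $f$, through the program
\begin{align}
\mathsf P_f:\quad\min_{\bz\in\R^n}f(\bz)\quad\mathrm{s.t.}\quad\bm A\bz=\bm A\bx .
\end{align}
We say that $\mathsf P_f$ succeeds if $\bx$ is its only solution.

Daei, Haddadi and Amini \cite{daei} considered signals made of $q$ blocks, where the number of active blocks in each part of a partition is known. They took for $f$ a weighted $\ell_{1,2}$ norm, $\sum_bw_b\|\bz_b\|$, and derived the best weights and the resulting number of measurements. Two choices limit that analysis. First, counts are only one kind of prior information. Active blocks may be correlated, some patterns may be impossible, and the candidate subspaces need not be aligned with any basis. Second, weights are only one way to use what is known.

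We remove both limitations. The prior information is an arbitrary finite list of subspaces, possibly with prior probabilities, and $f$ is an arbitrary convex function designed from the list. The question is the one asked in \cite{daei}: exactly how many measurements are needed when the prior information is used in the best way?

\subsection{Contributions}
Our main result is a closed-form phase transition. For $\epsilon\in[0,1)$ and $h\ge0$, let $t(\epsilon,h)$ be the unique $t\in[\epsilon,1)$ with
\begin{align}\label{eq.t}
\kl(\epsilon\|t):=\epsilon\log\tfrac{\epsilon}{t}+(1-\epsilon)\log\tfrac{1-\epsilon}{1-t}=2h,
\end{align}
and set
\begin{align}\label{eq.psi}
\psi(\epsilon,h):=\epsilon+(1-\epsilon)\,t(\epsilon,h).
\end{align}
For every list of $e^{nh}$ subspaces of dimension $\epsilon n$, one seminorm recovers each signal in their union from $(\psi(\epsilon,h)+o(1))n$ measurements. For a random list of at least $n^2$ subspaces, every convex regularizer needs this many measurements for some signal in the union (Theorem \ref{thm.main}). Thus generic lists are asymptotically the hardest ones. Near-intersections of subspaces, however they are arranged, carry no extra cost. Both halves follow from non-asymptotic bounds, and the upper bound allows unequal dimensions and prior probabilities.

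We next return to the model of \cite{daei}, and assume that further information has reduced the candidate supports to an arbitrary list of size $e^{qh}$. We obtain a one-parameter deformation of the optimal-weight equation of \cite{daei}. It gives the exact worst-case threshold in two ranges (Corollary \ref{cor.block}).
\begin{itemize}
\item For $0<h\le h_1$, the threshold follows a new curve that lies strictly below the value in \cite{daei}.
\item For $h\ge h_\infty$, it equals the value in \cite{daei}. The constant $h_\infty$ is strictly smaller than the entropy per block of the full model. Hence a linear number of nats of correct side information can leave the normalized threshold unchanged, whichever convex regularizer is used.
\end{itemize}
For $h_1<h<h_\infty$ we give upper and lower bounds, but we do not determine the threshold.

All guarantees hold with high probability for each fixed signal, rather than for all signals at once. The seminorms are shown to exist, and we make no claim about the cost of evaluating them.

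\subsection{Related works and Key Differences}
Exact phase transitions are known for particular regularizers. These include the $\ell_1$ norm \cite{dt}, the $\ell_{1,2}$ norm \cite{djm,daei}, and their optimally weighted versions \cite{oymak,flinth,daei}. For a given $f$ and $\bx$, the transition is located by the statistical dimension \cite{almt}. This does not indicate how to choose $f$ for a new model, or how well the best choice performs.

For general unions of subspaces, $O(d+\log N)$ measurements give a stable embedding \cite{bd}, and model-based compressed sensing exploits such embeddings through non-convex projections \cite{model}. Convex guarantees have needed more structure. Chandrasekaran \emph{et al.} \cite{crpw} obtain $O(\log N)$ measurements for the vertices of a vertex-transitive polytope. Rao, Recht and Nowak \cite{rao} analyze an atomic norm for general subspaces, with a bound that deteriorates as the subspaces become aligned.

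The design of a regularizer for an arbitrary model was raised by Traonmilin and Gribonval \cite{tg}. Traonmilin, Gribonval and Vaiter \cite{tgv} suggest the largest statistical dimension over the model as a design criterion, and then optimize criteria based on restricted isometry constants for specific models. The criterion they suggest is the one we evaluate. Celentano and Montanari \cite{cm} use optimal transport to describe the limits of convex penalties for signals with i.i.d. entries. Our lists have no product structure, and the amplitudes are arbitrary.

Several ideas in the proofs have classical sources. Adjusting the heights of a piecewise linear convex function to control its cells goes back to Minkowski and Alexandrov; see \cite{aha}. The search for one large slice is in the spirit of Gromov's waist theorem \cite{gromov}, which we do not use. The lower bounds rest on random covering arguments from rate--distortion theory \cite{ck}. What connects these ideas to recovery is Lemma \ref{lem.slice}.

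\subsection{Sparsity in a coherent dictionary}
Suppose that $\bx$ is a combination of $d$ atoms from a dictionary of $K$ vectors. The atoms may be almost parallel, as happens when a continuous parameter is finely discretized. The signal lies in one of at most $\binom Kd$ subspaces, so our upper bound applies without an incoherence assumption. For instance, $K=2n$ and $d=n/20$ give $\psi\approx0.51$ for every dictionary. What is recovered here is $\bx$, and not its coefficients.

Section \ref{sec.pre} collects the tools that we cite, and Section \ref{sec.model} states the model and the method. Section \ref{sec.meas} treats general subspaces. Sections \ref{sec.block} and \ref{sec.limit} treat block supports. All proofs are in the Appendix.

\textit{Notation.} Logarithms are natural, $H$ is the binary entropy, $\|\cdot\|$ is the Euclidean norm, and $(a)_+=\max\{a,0\}$. The vector $\bg$ is standard normal, $\mathbb B^n$ is the closed unit ball, and $\Pi_{\cC}$ is the projection onto $\cC$. The $b$th block of $\bx$ is $\bx_b$. For a set $\cB$ of blocks, $\bx_{\cB}$ agrees with $\bx$ on $\cB$ and vanishes on the complement $\overline{\cB}$.

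\section{Preliminaries}\label{sec.pre}
\subsection{Descent Cones and Statistical Dimension}
Let $f$ be a proper convex function with $f(\bx)<\infty$. Its descent cone $\cD=\cD(f,\bx)$ is the closed cone generated by $\{\bx'-\bx:f(\bx')\le f(\bx)\}$. The polar cone $\cD^\circ$ contains the subdifferential $\partial f(\bx)$. We write
\begin{align}
\delta(f,\bx):=\E\|\Pi_{\cD}\bg\|^2=\E\,\dist^2(\bg,\cD^\circ)
\end{align}
for the statistical dimension of $\cD$. It is monotone under inclusion of cones and does not depend on the ambient space \cite{almt}. Our lower bounds use the elementary inequality
\begin{align}\label{eq.test}
\|\bg-\by\|^2\ge2\ip{\bg}{\bv}-\|\bv\|^2-2\ip{\by}{\bv}.
\end{align}

\begin{thm}[{\cite[Theorem II]{almt}}]\label{thm.almt}
Let $\zeta\in(0,1)$ and $c_\zeta=\sqrt{8\log(4/\zeta)}$. If $m\ge\delta(f,\bx)+c_\zeta\sqrt n$, then $\mathsf P_f$ succeeds with probability at least $1-\zeta$. If $m\le\delta(f,\bx)-c_\zeta\sqrt n$, then it succeeds with probability at most $\zeta$.
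\end{thm}

\subsection{Three Classical Tools}
\textit{The KKM lemma} \cite{kkm}. Let $\cT$ be a finite set, and let $\mathcal G_a$, $a\in\cT$, be closed subsets of the probability simplex on $\cT$. If each $\lambda$ in the simplex belongs to some $\mathcal G_a$ with $\lambda_a>0$, then all the $\mathcal G_a$ have a common point.

\textit{Urysohn's inequality} \cite[Chapter 1]{pisier}. If $\mathcal K\subset\R^D$ is compact and convex, and $\bm\theta$ is a uniform unit vector, then
\begin{align}
\E\max_{\bz\in\mathcal K}\ip{\bm\theta}{\bz}\ge\big(\mathrm{vol}\,\mathcal K/\mathrm{vol}\,\mathbb B^D\big)^{1/D}.
\end{align}

\textit{Talagrand's inequality} \cite{talagrand}. If the law of $\bxi$ has relative entropy $J$ with respect to the standard normal law, then $\bxi$ and $\bg$ can be coupled so that $\E\|\bg-\bxi\|^2\le2J$.

\section{Model and methodology}\label{sec.model}
The prior information is a list $\cL=(\cU_1,\dots,\cU_N)$ of subspaces of $\R^n$, one of which contains the signal. A \emph{prior} on $\cL$ is a choice of $\pi_j>0$ with $\sum_j\pi_j\le1$. Define
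\begin{align}\label{eq.M}
M(\cL):=\inf_f\ \sup_{\bx\in\cU_1\cup\dots\cup\cU_N}\delta(f,\bx),
\end{align}
where $f$ ranges over the proper convex functions that are finite on the union. By Theorem \ref{thm.almt}, $M(\cL)$ is, up to $O(\sqrt n)$, the least number of measurements with which one convex regularizer recovers each signal of the model. We address three questions.
\begin{enumerate}
\item How large can $M(\cL)$ be, given the number and the dimension of the subspaces?
\item What can be achieved when the list consists of block supports?
\item When is it impossible to improve on optimal weights?
\end{enumerate}

Both of our upper bounds come from one principle. Fix a closed ball $\mathbb B$ centered at the origin. A \emph{score} is a continuous function $\ell:\R^n\times\mathbb B\to\R$ such that $\ell(-\bg,-\bz)=\ell(\bg,\bz)$ and, for some constant $C$,
\begin{align}\label{eq.score}
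-C(1+\|\bg\|^2)\le\ell(\bg,\bz)\le\|\bg\|^2-\dist^2(\bg,\R_+\bz).
\end{align}
Two examples are $\ip{\bg}{\bz}_+^2$ on the unit ball and $\|\bg\|^2-\|\bg-\bz\|^2$ on any ball. For a closed set $\cC$, put
\begin{align}
Q(\cC):=\E\max_{\bz\in\cC\cap\mathbb B}\ell(\bg,\bz),
\end{align}
with $Q(\cC)=-\infty$ if $\cC\cap\mathbb B$ is empty.

\begin{lem}\label{lem.slice}
Fix a list, a prior, a score, a probability measure $\nu$ on $\R^n$, and real numbers $c_j$. Suppose that, for each $j$, every closed set $\cR$ with $\nu(\cR)\ge\pi_j$ satisfies
\begin{align}\label{eq.hyp}
\sup_{\ba\in\cU_j}Q\big(\cR\cap(\ba+\cU_j^\perp)\big)\ge c_j.
\end{align}
Then there is a seminorm $f$ such that $\delta(f,\bx)\le n-c_j$ for all $j$ and all $\bx\in\cU_j$.
\end{lem}
Proof. See Appendix \ref{app.slice}.

Condition \eqref{eq.hyp} involves one subspace at a time. This is why the relative position of the subspaces never enters our bounds.

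\section{Number of Measurements for Successful Recovery}\label{sec.meas}
Let $B_d$ be the squared length of the projection of a uniform unit vector in $\R^n$ onto a $d$-dimensional subspace. Its law is $\mathrm{Beta}(\frac d2,\frac{n-d}2)$. For $p\in(0,1]$, define the upper quantile
\begin{align}
\tau_d(p):=\max\{t\in[0,1]:\Pp(B_d\ge t)\ge p\}.
\end{align}

\begin{thm}\label{thm.upper}
Let $\cU_1,\dots,\cU_N$ be arbitrary subspaces of $\R^n$ with dimensions $1\le d_j\le n-3$, and let $\pi$ be a prior. There is a seminorm $f$ such that, for all $j$ and all $\bx\in\cU_j$,
\begin{align}
\delta(f,\bx)\le d_j+(n-d_j)\,\tau_{d_j+2}(\pi_j).
\end{align}
\end{thm}
Proof. See Appendix \ref{app.upper}.

The next bound has the same form and applies to all convex regularizers.

\begin{thm}\label{thm.lower}
Let $1\le d<n$ and $N\ge2n\log(3n)$. Let $\cL$ consist of $N$ independent, uniformly random subspaces of dimension $d$. With probability at least $1-(3n)^{-n}$,
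\begin{align}
M(\cL)\ge d-3+(n-d)\,\tau_d\Big(\tfrac{2n\log(3n)}{N}\Big).
\end{align}
\end{thm}
Proof. See Appendix \ref{app.lower}.

Together, these bounds give our main result.

\begin{thm}\label{thm.main}
Let $n\to\infty$ with $d\ge1$, $N\ge n^2$, $d/n\to\epsilon\in[0,1)$ and $n^{-1}\log N\to h\in[0,\infty)$. Then
\begin{align}
\frac1n\sup_{\cL}M(\cL)\longrightarrow\psi(\epsilon,h),
\end{align}
where the supremum is over all lists of $N$ subspaces of dimension $d$. For a list of independent, uniformly random subspaces, $M(\cL)/n$ tends to the same limit in probability.
\end{thm}
Proof. See Appendix \ref{app.main}.

\begin{rem}(Special cases)
We always have $\psi(\epsilon,h)<1$. Thus every list of exponential size allows convex recovery with a fixed fraction of undersampling. For lists of lines, $\psi(0,h)=1-e^{-2h}$. For lists of subexponential size, $\psi(\epsilon,0)=2\epsilon-\epsilon^2$. The last expression is the known limit of the $\ell_{1,2}$ threshold for long blocks \cite{djm}. It is therefore achievable for every subexponential list, with no block structure at all.
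\end{rem}

\section{Optimal Regularizers for Block Supports}\label{sec.block}
We now adopt the model of \cite{daei}. There are $q$ blocks of length $k$, so that $n=qk$. They are partitioned into sets $\cP_1,\dots,\cP_L$ with $|\cP_i|=\rho_iq$. A block support $\cB$ is \emph{admissible} if $|\cB\cap\cP_i|=\alpha_i|\cP_i|$ for all $i$. The integers $k,L$ and the rational numbers $\rho_i>0$ and $\alpha_i\in(0,1)$ are fixed. The number $q$ runs through the multiples of a fixed integer for which all counts are integers.

Let $\cS$ be the set of admissible supports. Then $|\cS|=e^{q(\overline H-o(1))}$, where $\overline H=\sum_i\rho_iH(\alpha_i)$. Let $\cU_{\cB}$ be the space of vectors that vanish outside $\cB$. For $\cF\subseteq\cS$, we write $M(\cF)$ for the value \eqref{eq.M} of the list $(\cU_{\cB})_{\cB\in\cF}$.

The role of a weight will be played by a function. For $\beta\in(0,\infty)$, $\omega>0$ and $r\ge0$, define $z(r)\in[0,\omega)$ and $p(r)\in(0,1)$ by
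\begin{align}\label{eq.zp}
z(r)=(1-p(r))\,r,\qquad p(r)=e^{\beta(z(r)^2-\omega^2)/2}.
\end{align}
This is well defined because $z\mapsto z/(1-e^{\beta(z^2-\omega^2)/2})$ is an increasing bijection from $[0,\omega)$ onto $[0,\infty)$. For $\beta=\infty$, set $z(r)=\min\{r,\omega\}$ and $p(r)=(1-\omega/r)_+$.

Let $R$ be the norm of a standard normal vector in $\R^k$. Given $\alpha\in(0,1)$, choose $\omega$ so that
\begin{align}\label{eq.omega}
(1-\alpha)\,\E\,\frac1{1-p(R)}=1,
\end{align}
and define
\begin{align}
m_\beta(\alpha)&:=\alpha k+(1-\alpha)\,\E\big[p(R)R^2\big],\label{eq.mb}\\
h_\beta(\alpha)&:=(1-\alpha)\,\E\,\frac{\kl(p(R)\|\alpha)}{1-p(R)}.\label{eq.hb}
\end{align}
Finally, put $m_\beta=\sum_i\rho_im_\beta(\alpha_i)$ and $h_\beta=\sum_i\rho_ih_\beta(\alpha_i)$.

\begin{rem}(Prior work)
For $\beta=\infty$, equation \eqref{eq.omega} reads $\alpha\omega=(1-\alpha)\E(R-\omega)_+$. This is the optimal-weight equation of \cite{daei}. In this case
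\begin{align}\label{eq.minf}
m_\infty(\alpha)=\alpha(k+\omega^2)+(1-\alpha)\E(R-\omega)_+^2 .
\end{align}
By \cite[Lemma 1]{daei}, the $\ell_{1,2}$ norm with these weights has $\delta(f,\bx)\le qm_\infty$ when the support of $\bx$ is admissible. The bound persists when some active blocks vanish, since the subdifferential then grows. Hence $M(\cF)\le qm_\infty$ for all $\cF\subseteq\cS$.
\end{rem}

\begin{lem}\label{lem.param}
For each $\beta\in(0,\infty]$ and $\alpha\in(0,1)$, equation \eqref{eq.omega} has a unique solution. We have $0<h_\beta<\overline H$. For finite $\beta$, the function $h_\beta$ is continuous and $m_\beta<m_\infty$.
\end{lem}
Proof. See Appendix \ref{app.param}.

The following bound holds for every prior on admissible supports, with no assumption on the dependence between blocks.

\begin{thm}\label{thm.blockupper}
Let $\cF\subseteq\cS$, let $\pi$ be a prior on $\cF$, and let $0<\beta\le1$. There is a seminorm $f$ such that, for all $\cB\in\cF$ and all $\bx\in\cU_{\cB}$,
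\begin{align}\label{eq.blockupper}
\delta(f,\bx)\le qm_\beta+\frac2\beta\Big(\log\frac1{\pi_{\cB}}-qh_\beta\Big).
\end{align}
\end{thm}
Proof. See Appendix \ref{app.blockupper}.

\section{The Value of Prior Information}\label{sec.limit}
The converse holds for all values of $\beta$.

\begin{thm}\label{thm.blocklower}
Fix $\beta\in(0,\infty]$, $h>h_\beta$ and $\eta>0$. Let $\cF$ consist of $\lfloor e^{qh}\rfloor$ independent uniform draws from $\cS$. Then $M(\cF)\ge q(m_\beta-\eta)$ with probability tending to one as $q\to\infty$.
\end{thm}
Proof. See Appendix \ref{app.blocklower}.

Define the worst-case number of measurements per block by
\begin{align}
M_q(h):=\tfrac1q\max\{M(\cF):\cF\subseteq\cS,\ 1\le|\cF|\le e^{qh}\}.
\end{align}

\begin{corl}\label{cor.block}
We have $0<h_1<h_\infty<\overline H$, and the following hold as $q\to\infty$.
\begin{enumerate}
\item Each $h\in(0,h_1]$ equals $h_\beta$ for some $\beta\in(0,1]$, and then $M_q(h)\to m_\beta<m_\infty$.
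\item If $h\ge h_\infty$, then $M_q(h)\to m_\infty$.
\item If $h_1<h<h_\infty$, then every limit point of $M_q(h)$ lies between $\sup\{m_\beta:h_\beta\le h\}$ and $\min\{m_\infty,\,m_1+2(h-h_1)\}$.
\end{enumerate}
\end{corl}
Proof. See Appendix \ref{app.cor}.

As an illustration, take $k=L=1$ and $\alpha_1=0.1$. Evaluating the formulas numerically gives $m_\infty\approx0.33$, $\overline H\approx0.33$ and $h_\infty\approx0.15$. Side information can therefore remove half of the entropy of the support, while $\ell_1$ minimization remains asymptotically optimal among all convex regularizers.

\section{Conclusion}
We determined the worst-case phase transition of convex recovery for an arbitrary list of subspaces, and showed that random lists attain it. For lists of block supports, we found the exact worst-case threshold at low and at high entropy. The optimal weights of \cite{daei} appear as the endpoint $\beta=\infty$ of a family of solutions, and they stay optimal over a whole interval of entropies. The block-support threshold for $h_1<h<h_\infty$ remains open. So does the question of which lists admit an efficiently computable regularizer that meets our bounds.

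\appendix
\subsection{Proof of Lemma \ref{lem.slice}}\label{app.slice}
We begin with a semicontinuity property. Let $\cC_l$ and $\cC$ be closed sets. Suppose that every limit of points $\bz_l\in\cC_l$, taken along a subsequence, belongs to $\cC$. Then
\begin{align}\label{eq.usc}
Q(\cC)\ge\limsup_lQ(\cC_l).
\end{align}
Indeed, the same inequality holds for the maxima at each fixed $\bg$, because $\mathbb B$ is compact. These maxima are at most $\|\bg\|^2$, so the reverse Fatou lemma applies.

\textit{Finitely many signals.} Let $\cT$ be a nonempty finite set of pairs $(\bx,j)$ with $\bx\in\cU_j$. For $\lambda$ in the probability simplex on $\cT$, define
\begin{align}
\Phi_\lambda(\bz)&:=\max_{(\bx,j)\in\cT}\lambda_{\bx,j}\,e^{|\ip{\bz}{\bx}|}>0,\nonumber\\
\cC_{\bx,j}(\lambda)&:=\{\bz:\lambda_{\bx,j}\,e^{\ip{\bz}{\bx}}=\Phi_\lambda(\bz)\}.\nonumber
\end{align}
By \eqref{eq.usc}, the sets $\mathcal G_{\bx,j}:=\{\lambda:Q(\cC_{\bx,j}(\lambda))\ge c_j\}$ are closed.

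Fix $\lambda$. Let $\cR_j$ be the closed set of those $\bz$ for which the maximum defining $\Phi_\lambda(\bz)$ is attained by a pair with label $j$. These sets cover $\R^n$, so $\nu(\cR_j)\ge\pi_j$ for some $j$.

For this $j$ and any $\ba\in\cU_j$, choose a pair $(\bx,j)$ and a sign that maximize $\lambda_{\bx,j}e^{\pm\ip{\ba}{\bx}}$. All terms with label $j$ are constant on $\ba+\cU_j^\perp$. Hence
\begin{align}
\cR_j\cap(\ba+\cU_j^\perp)\subseteq\pm\,\cC_{\bx,j}(\lambda).\nonumber
\end{align}
The functional $Q$ is monotone, $Q(-\cC)=Q(\cC)$, and there are finitely many pairs. So \eqref{eq.hyp} gives a pair with $Q(\cC_{\bx,j}(\lambda))\ge c_j$. Its cell is nonempty, which forces $\lambda_{\bx,j}>0$. The KKM lemma now yields one $\lambda$ that lies in all the sets $\mathcal G_{\bx,j}$.

With this $\lambda$, put
\begin{align}
f_{\cT}(\by):=\max_{\bz\in\mathbb B}\big[\ip{\bz}{\by}-\log\Phi_\lambda(\bz)\big].\nonumber
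\end{align}
This function is even and convex, and its Lipschitz constant is at most the radius of $\mathbb B$. Let $(\bx,j)\in\cT$. At $\by=\bx$ the bracket is at most $-\log\lambda_{\bx,j}$, with equality on $\cC_{\bx,j}(\lambda)$. Thus every $\bz\in\cC_{\bx,j}(\lambda)\cap\mathbb B$ is a maximizer, and so belongs to $\partial f_{\cT}(\bx)$. It follows that $Q(\partial f_{\cT}(\bx))\ge c_j$.

\textit{All signals.} Take an increasing sequence $\cT_l$ such that, for each $j$, the points with label $j$ become dense in $\cU_j$. By the Arzel\`a--Ascoli theorem, a subsequence of $f_{\cT_l}-f_{\cT_l}(\bm0)$ converges locally uniformly to an even, convex, Lipschitz function $\tilde f$. The subgradient inequality is preserved under such limits, and also under limits of the base point. Two applications of \eqref{eq.usc} give $Q(\partial\tilde f(\bx))\ge c_j$, first on a dense subset of $\cU_j$ and then on all of $\cU_j$.

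\textit{Homogeneity.} The functions $\by\mapsto l\tilde f(\by/l)$ converge to the directional derivative of $\tilde f$ at $\bm0$. This limit $f$ is even and sublinear, so it is a seminorm. The subdifferential of the $l$th function at $\bx$ is $\partial\tilde f(\bx/l)$. Hence \eqref{eq.usc} gives $Q(\partial f(\bx))\ge c_j$ for $\bx\in\cU_j$.

Finally, $\cD(f,\bx)^\circ$ contains $\R_+\bz$ for each $\bz\in\partial f(\bx)$. By \eqref{eq.score}, $\delta(f,\bx)\le n-Q(\partial f(\bx))\le n-c_j$.

\subsection{Proof of Theorem \ref{thm.upper}}\label{app.upper}
We apply Lemma \ref{lem.slice} with the score $\ip{\bg}{\bz}_+^2$ on $\mathbb B^n$, and with $\nu$ uniform on the unit sphere. Fix $j$, drop it from the notation, and put $D=n-d\ge3$. Let $\cR$ be closed with $\nu(\cR)\ge\pi$. Write the supremum in \eqref{eq.hyp} as $Dy$.

For $\ba\in\cU$ with $\|\ba\|<1$, let $\mathcal A_{\ba}$ be the set of unit vectors $\be\in\cU^\perp$ for which $\ba+\sqrt{1-\|\ba\|^2}\,\be\in\cR$. Let $\vartheta(\ba)$ be its normalized surface measure, and suppose that $\vartheta(\ba)>0$.

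The convex hull $\mathcal K$ of $\mathcal A_{\ba}\cup\{\bm0\}$ contains the sector over $\mathcal A_{\ba}$. It therefore occupies at least a fraction $\vartheta(\ba)$ of the unit ball of $\cU^\perp$. Let $s$ be its support function, and let $\bg'=\Pi_{\cU^\perp}\bg$. The length and the direction of $\bg'$ are independent. Thus the inequalities of Jensen and Urysohn give $\E s(\bg')^2\ge D\vartheta(\ba)^{2/D}$.

The variable $\ip{\bg}{\ba}$ is centered and independent of $\bg'$. Applying Jensen's inequality to it, we get
\begin{align}
Dy&\ge\E\Big(\ip{\bg}{\ba}+\sqrt{1-\|\ba\|^2}\max_{\be\in\mathcal A_{\ba}}\ip{\bg'}{\be}\Big)_+^2\nonumber\\
&\ge(1-\|\ba\|^2)\,\E s(\bg')^2\ge D(1-\|\ba\|^2)\,\vartheta(\ba)^{2/D}.\nonumber
\end{align}

Now draw $\bm\theta\sim\nu$ and write $\bm\theta=\ba+\sqrt Y\be$, where $\ba=\Pi_{\cU}\bm\theta$ and $Y=1-\|\ba\|^2$. The unit vector $\be\in\cU^\perp$ is uniform and independent of $\ba$. Hence $\E\vartheta(\ba)=\nu(\cR)$, so $y>0$ and
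\begin{align}\label{eq.beta}
\pi\le\E\min\{1,(y/Y)^{\frac D2}\}\le\E\min\{1,(y/Y)^{\frac D2-1}\}.
\end{align}
Fix a subspace $\mathcal W\supset\cU$ of dimension $d+2$, and let $Y'=\|\Pi_{\mathcal W^\perp}\be\|^2$. Then $Y'$ is independent of $Y$, and $\Pp(Y'\le u)=u^{D/2-1}$ on $[0,1]$. Moreover, $1-YY'=\|\Pi_{\mathcal W}\bm\theta\|^2$. The right side of \eqref{eq.beta} therefore equals
\begin{align}
\Pp(YY'\le y)=\Pp(B_{d+2}\ge1-y).\nonumber
\end{align}
This shows that $1-y\le\tau_{d+2}(\pi)$. So \eqref{eq.hyp} holds with $c=D(1-\tau_{d+2}(\pi))$, and $n-c$ is the stated bound.

\subsection{Proof of Theorem \ref{thm.lower}}\label{app.lower}
Let $\tau=\tau_d(2n\log(3n)/N)$. The unit sphere has a $\frac1n$-net with at most $(3n)^n$ points. For a fixed unit vector $\by$, the probability that $\|\Pi_{\cU_j}\by\|^2<\tau$ for all $j$ is at most $(3n)^{-2n}$. Hence, with probability at least $1-(3n)^{-n}$, every unit vector $\by$ satisfies
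\begin{align}
\max_j\|\Pi_{\cU_j}\by\|\ge r:=\big(\sqrt\tau-\tfrac1n\big)_+ .\nonumber
\end{align}
The left side is the support function of $\cT=\bigcup_j(\cU_j\cap\mathbb B^n)$. So $r\mathbb B^n\subseteq\mathrm{conv}\,\cT$ on this event. Note that $r<1$ and $r^2\ge\tau-\frac2n$.

Let $f$ be convex and finite on each $\cU_j$. It is continuous on each $\cU_j$, and by convexity its maximum over $\cT$ is attained at a unit vector $\bx$ of some $\cU_j$. Thus $\cD=\cD(f,\bx)$ contains $\mathrm{conv}\,\cT-\bx$.

Write $\bg=g_0\bx+\bg_1+\bg_2$, with $\bg_1\in\cU_j\cap\bx^\perp$ and $\bg_2\in\cU_j^\perp$. The vector $\bg_1$ is tangent to $\cU_j\cap\mathbb B^n$ at $\bx$, so $\bg_1\in\cD$. The point $r^2\bx+r\sqrt{1-r^2}\,\bg_2/\|\bg_2\|$ has norm $r$. Subtract $\bx$ from it, multiply by $r\|\bg_2\|/\sqrt{1-r^2}$, and add $\bg_1$. This shows that
\begin{align}
\bv:=\bg_1+r^2\bg_2-r\sqrt{1-r^2}\,\|\bg_2\|\,\bx\in\cD.\nonumber
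\end{align}
We have $\E\ip{\bg}{\bv}=\E\|\bv\|^2=d-1+(n-d)r^2$. Apply \eqref{eq.test} with $\by=\Pi_{\cD^\circ}\bg$, for which $\ip{\by}{\bv}\le0$. We obtain
\begin{align}
\delta(f,\bx)\ge d-1+(n-d)r^2\ge d-3+(n-d)\tau.\nonumber
\end{align}

\subsection{Proof of Theorem \ref{thm.main}}\label{app.main}
The variable $B_d$ tends to $\epsilon$ in probability. Its density is proportional to $u^{d/2-1}(1-u)^{(n-d)/2-1}$. By Stirling's formula, for each fixed $t\in(\epsilon,1)$,
\begin{align}
\tfrac1n\log\Pp(B_d\ge t)\to-\tfrac12\kl(\epsilon\|t).\nonumber
\end{align}
The function $t\mapsto\kl(\epsilon\|t)$ increases continuously and strictly from $0$ to $\infty$ on $[\epsilon,1)$. Hence $\tau_d(p_n)\to t(\epsilon,h)$ whenever $p_n\le\frac12$ and $n^{-1}\log(1/p_n)\to h$. When $h=0$, the lower bound here follows because $\tau_d(p_n)$ is at least the median of $B_d$. The same limit holds with $d+2$ in place of $d$.

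Since $N\ge n^2$, both $1/N$ and $2n\log(3n)/N$ are such sequences for large $n$. Theorem \ref{thm.upper} with the uniform prior and Theorem \ref{thm.lower} now give both claims.

\subsection{Proof of Lemma \ref{lem.param}}\label{app.param}
For $\beta=\infty$, the expectation in \eqref{eq.omega} is $\E\max\{1,R/\omega\}$. It decreases continuously and strictly from $\infty$ to $1$, so the solution is unique.

Let $\beta<\infty$. Treating the cases $z(r)\ge\omega/2$ and $z(r)<\omega/2$ separately, we find for $r>0$ that
\begin{align}
\frac r\omega\le\frac1{1-p(r)}=\frac r{z(r)}\le\max\Big\{\frac{2r}\omega,\frac1{1-e^{-3\beta\omega^2/8}}\Big\}.\nonumber
\end{align}
Also, $z(r)$ is continuous in $(\beta,\omega)$, strictly increasing in $\omega$, and tends to $r$ as $\omega\to\infty$. By dominated convergence, the expectation in \eqref{eq.omega} is jointly continuous and decreases strictly in $\omega$ from $\infty$ to $1$. So the solution is unique and continuous in $\beta$. Since $\kl(\cdot\|\alpha)$ is bounded and continuous, $h_\beta(\alpha)$ is continuous too.

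For any $\beta\in(0,\infty]$, let $\chi$ be the law of $R$, and define
\begin{align}\label{eq.mu}
\mu(dr):=\frac{1-\alpha}{1-p(r)}\,\chi(dr),\qquad\kappa(dr):=\frac{p(r)}\alpha\,\mu(dr).
\end{align}
By \eqref{eq.omega}, $\mu$ is a probability measure with $\int p\,d\mu=\alpha$. Thus $\kappa$ is a probability measure, and $\mu=\alpha\kappa+(1-\alpha)\chi$. Both have finite moments of all orders. From $z=(1-p)r$ we get
\begin{align}
m_\beta(\alpha)&=\alpha k+\int\big[pz^2+(1-p)(r-z)^2\big]d\mu\label{eq.id1}\\
&=k-\int z^2\,d\mu,\label{eq.id2}\\
h_\beta(\alpha)&=\int\kl(p\|\alpha)\,d\mu=H(\alpha)-\int H(p)\,d\mu.\label{eq.id3}
\end{align}
The function $p$ is not constant, and it lies in $(0,1)$ on a set of positive measure. So \eqref{eq.id3} gives $0<h_\beta(\alpha)<H(\alpha)$.

Finally, let $\beta<\infty$, and let $w$ be the solution of \eqref{eq.omega} for $\beta=\infty$. By \eqref{eq.minf},
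\begin{align}
m_\infty(\alpha)=\alpha k+\int\big[pw^2+(1-p)(r-w)_+^2\big]d\mu.\nonumber
\end{align}
For each $r>0$, the bracket is minimized over $w\ge0$ only at $w=z(r)$. Since $z$ is strictly increasing, \eqref{eq.id1} gives $m_\beta(\alpha)<m_\infty(\alpha)$.

\subsection{Proof of Theorem \ref{thm.blockupper}}\label{app.blockupper}
A subscript $i$ on $z,p,\omega,\mu,\kappa$ refers to the parameter $\alpha_i$. A subscript $b$ on these symbols, or on $\alpha$, refers to the part that contains block $b$. Define $Z:\R^n\to\R^n$ by
\begin{align}\label{eq.Z}
Z(\bxi)_b:=\big(1-p_b(\|\bxi_b\|)\big)\bxi_b .
\end{align}
This map is bounded, and it is the gradient of $u(\bxi)=\sum_b\int_0^{\|\bxi_b\|}z_b(r)\,dr$. By \eqref{eq.zp}, both $z_b'(r)$ and $z_b(r)/r$ lie in $[0,1]$. Hence $Z$ is $1$-Lipschitz.

Let $\bxi$ have independent, rotationally invariant blocks with $\|\bxi_b\|\sim\mu_b$, and let $\nu$ be the law of $Z(\bxi)$. We apply Lemma \ref{lem.slice} with the score $\|\bg\|^2-\|\bg-\bz\|^2$, on a ball $\mathbb B$ that contains the range of $Z$. Fix $\cB\in\cF$ and a closed set $\cR$ with $\nu(\cR)\ge\pi_{\cB}$. It suffices to bound
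\begin{align}
\Delta:=\inf_{\ba\in\cU_{\cB}}\E\,\dist^2\big(\bg,\cR\cap\mathbb B\cap(\ba+\cU_{\cB}^\perp)\big)\nonumber
\end{align}
by the right side of \eqref{eq.blockupper}.

\textit{A pointwise inequality.} With respect to the standard normal law on $\cU_{\cB}^\perp$, the vector $\bxi_{\overline{\cB}}$ has density $e^\Lambda$, where
\begin{align}
\Lambda(\bxi')=\sum_{b\notin\cB}\log\frac{1-\alpha_b}{1-p_b(\|\bxi'_b\|)}.\nonumber
\end{align}
By \eqref{eq.zp}, the derivative of $-\log(1-p(r))$ is $\beta(r-z)z'$. This is also the derivative of $\beta(rz-\int_0^rz-\frac12z^2)$. So $\Lambda(\bxi')/\beta$ equals $\ip{\bxi'}{Z(\bxi')}-u(\bxi')-\frac12\|Z(\bxi')\|^2$ up to a constant. Hence, for $\bg',\bxi'\in\cU_{\cB}^\perp$,
\begin{align}
&\|\bg'-Z(\bxi')\|^2+\tfrac2\beta\Lambda(\bxi')\nonumber\\
&\quad=\|\bg'\|^2-2u(\bxi')-2\ip{Z(\bxi')}{\bg'-\bxi'}+\mathrm{const}\nonumber\\
&\quad\le\|\bg'-Z(\bg')\|^2+\tfrac2\beta\Lambda(\bg')+\|\bg'-\bxi'\|^2.\label{eq.point}
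\end{align}
The last step uses the equality at $\bxi'=\bg'$, together with $u(\bg')\le u(\bxi')+\ip{Z(\bxi')}{\bg'-\bxi'}+\frac12\|\bg'-\bxi'\|^2$.

\textit{One slice.} Fix a value of $\bxi_{\cB}$ and put $\ba=Z(\bxi_{\cB})$. Let $\vartheta$ be the conditional probability of the event $Z(\bxi)\in\cR$, and suppose that $\vartheta>0$. Let $\bxi'$ have the law of $\bxi_{\overline{\cB}}$ conditioned on this event. Then $\ba+Z(\bxi')$ lies in the slice at $\ba$.

The relative entropy of $\bxi'$ with respect to the standard normal law is $J=\log(1/\vartheta)+\E\Lambda(\bxi')\ge0$. By Talagrand's inequality, we can couple $\bxi'$ with $\bg'=\bg_{\overline{\cB}}$ so that $\E\|\bg'-\bxi'\|^2\le2J\le\frac2\beta J$. This is the only use of $\beta\le1$. Take expectations in \eqref{eq.point}, and add $\E\|\bg_{\cB}-\ba\|^2$. The terms $\E\Lambda(\bxi')$ cancel, and we get
\begin{align}\label{eq.oneslice}
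\Delta\le k|\cB|+\|\ba\|^2+G+\tfrac2\beta\log\tfrac1\vartheta,
\end{align}
where $G=\E[\|\bg'-Z(\bg')\|^2+\frac2\beta\Lambda(\bg')]$.

\textit{Averaging.} Solve \eqref{eq.oneslice} for $\vartheta$. The resulting upper bound also holds when $\vartheta=0$, so we may average it over $\bxi_{\cB}$. We have $\E\vartheta\ge\pi_{\cB}$, and $\int e^{\beta z^2/2}d\mu=\alpha e^{\beta\omega^2/2}$ by \eqref{eq.zp}. Therefore
\begin{align}
\Delta\le\tfrac2\beta\log\tfrac1{\pi_{\cB}}+\sum_{b\in\cB}\big(k+\omega_b^2+\tfrac2\beta\log\alpha_b\big)+G.\nonumber
\end{align}
By \eqref{eq.zp} again, $\omega^2+\frac2\beta\log\alpha=z^2-\frac2\beta\log\frac p\alpha$ for all $r$. Since $\cB$ is admissible, the part $\cP_i$ contributes $|\cP_i|$ times
\begin{align}
\alpha k&+\int p\Big[z^2-\tfrac2\beta\log\tfrac p\alpha\Big]d\mu\nonumber\\
&+\int(1-p)\Big[(r-z)^2-\tfrac2\beta\log\tfrac{1-p}{1-\alpha}\Big]d\mu\nonumber
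\end{align}
to the last two terms, with $\alpha=\alpha_i$. By \eqref{eq.id1} and \eqref{eq.id3}, this equals $m_\beta(\alpha_i)-\frac2\beta h_\beta(\alpha_i)$. Summing over $i$ proves \eqref{eq.blockupper}.

\subsection{Proof of Theorem \ref{thm.blocklower}}\label{app.blocklower}
We keep the definitions \eqref{eq.mu} and \eqref{eq.Z}, now for any $\beta\in(0,\infty]$. Consider tuples of nonnegative numbers whose length is proportional to $q$. We say that they \emph{converge} to a law if their empirical distributions do so in the quadratic Wasserstein distance $W_2$, that is, weakly and in second moment. Two consequences will be used. First, two tuples of equal length with the same limit are at distance $o(\sqrt q)$ after sorting. Second, by uniform integrability, the squares of any $o(q)$ entries of a convergent tuple sum to $o(q)$.

For each $i$, fix tuples of length $\alpha_i|\cP_i|$ that converge to $\kappa_i$. For $\cB\in\cS$, let $\cO_{\cB}$ be the compact set of those $\bx\in\cU_{\cB}$ whose block norms on $\cB\cap\cP_i$ are a permutation of the $i$th tuple, for every $i$.

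If $\bx\in\cO_{\cB}$, then the block norms of $\bx+\bg_{\overline{\cB}}$ on $\cP_i$ converge in probability to $\alpha_i\kappa_i+(1-\alpha_i)\chi=\mu_i$. The law of their empirical distribution does not depend on $\cB$ or $\bx$. Let $\Xi$ be the compact set of vectors whose empirical block-norm distribution on each $\cP_i$ is within $\epsilon_q$ of $\mu_i$ in $W_2$. Choose $\epsilon_q\to0$ so slowly that
\begin{align}\label{eq.typ}
\Pp(\bx+\bg_{\overline{\cB}}\in\Xi)\to1.
\end{align}
Define
\begin{align}
s(\by)=\max_{\bxi\in\Xi}\ip{\by}{\bxi-Z(\bxi)},\qquad s_{\cB}(\by)=\max_{\bx\in\cO_{\cB}}\ip{\by}{\bx}.\nonumber
\end{align}
These functions are $C\sqrt q$-Lipschitz, with $C$ independent of $q$. Fix $\gamma>0$.

\textit{Counting.} We claim that, uniformly over unit vectors $\by$, at least a fraction $e^{-q(h_\beta+o(1))}$ of the supports $\cB\in\cS$ satisfy
\begin{align}\label{eq.good}
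s_{\cB}(\by)\ge s(\by)-\gamma\sqrt q.
\end{align}
It is enough to prove this along an arbitrary sequence of unit vectors $\by$. Let $\bxi\in\Xi$ attain $s(\by)$, and note that $\max_b\|\bxi_b\|^2=o(q)$. Form a random set $\cB'$ by including each block $b$ independently with probability $p_b(\|\bxi_b\|)$. We use three facts.
\begin{enumerate}
\item The variable $\ip{\by}{\bxi_{\cB'}}$ has mean $s(\by)$. Its variance is at most $\max_b\|\bxi_b\|^2=o(q)$.
\item Let $\varphi$ be continuous, with at most quadratic growth. Then $|\cP_i|^{-1}\sum_{b\in\cB'\cap\cP_i}\varphi(\|\bxi_b\|)$ has variance $o(1)$, and its mean tends to $\int p_i\varphi\,d\mu_i=\alpha_i\int\varphi\,d\kappa_i$. So, in probability, $|\cB'\cap\cP_i|/|\cP_i|\to\alpha_i$ and the selected block norms converge to $\kappa_i$.
\item The negative log-probability of the outcome $\cB'$ has variance $O(q)$. By \eqref{eq.id3}, its mean is $q(\overline H-h_\beta+o(1))$.
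\end{enumerate}
By Chebyshev's inequality, all three approximations hold together with probability $1-o(1)$, for tolerances that vanish slowly enough. By the third, at least $e^{q(\overline H-h_\beta-o(1))}$ distinct sets $\cB'$ satisfy the first two.

Each such set becomes an admissible support $\cB$ after $o(q)$ blocks are added or removed. Any one $\cB$ arises from at most $e^{o(q)}$ sets. The change moves $\bxi_{\cB'}$ by $o(\sqrt q)$, and the block norms of $\bxi$ on $\cB\cap\cP_i$ still converge to $\kappa_i$. Rescaling these blocks to match the sorted tuples gives a point of $\cO_{\cB}$ within $o(\sqrt q)$ of $\bxi_{\cB'}$. So $\cB$ satisfies \eqref{eq.good} for large $q$. Since $|\cS|\le e^{q\overline H}$, the claim follows.

\textit{Covering.} Take a $(\gamma/C)$-net of the unit sphere with $e^{O(q)}$ points. For each net point, the probability that no member of $\cF$ satisfies \eqref{eq.good} is at most $\exp(-e^{q(h-h_\beta-o(1))})$. Hence, with probability tending to one,
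\begin{align}\label{eq.cover}
s(\by)\le\max_{\cB\in\cF}s_{\cB}(\by)+3\gamma\sqrt q\,\|\by\|\quad\text{for all }\by.
\end{align}

\textit{A hard signal.} Fix $\cF$ that satisfies \eqref{eq.cover}, and let $f$ be convex and finite on its subspaces. Maximize $f$ over the compact set
\begin{align}
\cT=\bigcup_{\cB\in\cF}\big(\cO_{\cB}+(\cU_{\cB}\cap\mathbb B^n)\big).\nonumber
\end{align}
By convexity, some maximizer has the form $\bx^*=\bx+\be$, where $\cB\in\cF$, $\bx\in\cO_{\cB}$, and $\be$ is a unit vector in $\cU_{\cB}$.

Let $\cD=\cD(f,\bx^*)$. Every $\by\in\cD^\circ$ satisfies $\ip{\by}{\bx'}\le\ip{\by}{\bx^*}$ for all $\bx'\in\cT$. This has two consequences:
\begin{align}\label{eq.normal}
\by_{\cB}=\|\by_{\cB}\|\,\be,\qquad\max_{\cB''\in\cF}s_{\cB''}(\by)\le\ip{\by}{\bx}+\|\by\|.
\end{align}
Put $\bxi=\bx+\bg_{\overline{\cB}}$, $\by=\Pi_{\cD^\circ}\bg$, and
\begin{align}
\bv:=\bg-Z(\bxi)=(\bxi-Z(\bxi))-\bx+\bg_{\cB}.\nonumber
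\end{align}
If $\bxi\in\Xi$, then \eqref{eq.cover}, \eqref{eq.normal} and $\|\by\|\le\|\bg\|$ give
\begin{align}
\ip{\by}{\bv}\le\|\bg\|\big(3\gamma\sqrt q+1+|\ip{\bg}{\be}|\big).\nonumber
\end{align}
Also, $2\ip{\bg}{\bv}-\|\bv\|^2=\|\bg\|^2-\|Z(\bxi)\|^2$. By \eqref{eq.id2}, $\|Z(\bxi)\|^2=q(k-m_\beta+o(1))$ on $\Xi$. Combining these facts with \eqref{eq.test} and \eqref{eq.typ}, we find that
\begin{align}
\dist^2(\bg,\cD^\circ)\ge q\big(m_\beta-6\gamma\sqrt k-o(1)\big)\nonumber
\end{align}
with probability $1-o(1)$ over $\bg$. The error terms do not depend on $\cF$ or $f$. Taking expectations and choosing $\gamma<\eta/(6\sqrt k)$ completes the proof.

\subsection{Proof of Corollary \ref{cor.block}}\label{app.cor}
We first show that, for every $\beta\in(0,\infty]$,
\begin{align}\label{eq.liminf}
\liminf_qM_q(h_\beta)\ge m_\beta .
\end{align}
Fix $\gamma\in(0,1)$, and take allowed sizes $q'$ with $q'/q\to1-\gamma$. A list on $q'$ blocks extends to a list on $q$ blocks by adjoining one fixed admissible support on the remaining blocks. The descent cone of $f$ contains the descent cone of its restriction to the original $q'$ blocks. Thus $qM_q(h_\beta)\ge q'M_{q'}(h_\beta q/q')$. Since $h_\beta>0$, Theorem \ref{thm.blocklower} bounds the lower limit in \eqref{eq.liminf} by $(1-\gamma)m_\beta$ from below. Now let $\gamma\to0$.

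Next, Theorem \ref{thm.blockupper} with the uniform prior, and the remark in Section \ref{sec.block}, give
\begin{align}\label{eq.limsup}
0\le M_q(h)\le\min\big\{m_\infty,\ m_\beta+\tfrac2\beta(h-h_\beta)\big\}
\end{align}
for $h\ge0$ and $0<\beta\le1$. At $h=0$, this yields $h_\beta\le\beta m_\beta/2\le\beta k/2$. So $h_\beta\to0$ as $\beta\to0$. By continuity, $h_\beta$ takes every value in $(0,h_1]$ on $(0,1]$.

The three statements now follow from \eqref{eq.liminf}, \eqref{eq.limsup}, Lemma \ref{lem.param}, and the monotonicity of $M_q(h)$ in $h$. Finally, $m_1<m_\infty$, so the first two statements force $h_1<h_\infty$.

\end{document}
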